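\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\Rx}{\mathrm{Rx}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\spn}{span}
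\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\range}{range}

\title{What Can One Extractor See?\\ The Exact Reach of a Convex RedEx Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A RedEx network is trained by one convex program per layer, and a direction
discarded by its first extractor is lost to all later layers. We determine which
directions the first extractor can keep. To every subgaussian distribution we
attach a space of quadratics, its \emph{reach}, by iterating inverse regression
to a fixed point. At the population level, no strictly convex loss finds a
feature outside the reach, while almost every small perturbation of the square
loss, given enough outputs, finds all of it in a single program. For Gaussian
inputs the reach is a Jordan algebra. As a consequence, one semidefinite program
with $O(d)$ samples recovers the index space of every polynomial link and of
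every link of generative leap one, however many steps its staircase has. We also
show that a convex layer can fall short of generative leap two, and that no
bounded number of outputs suffices, even when the label is one bit.
\end{abstract}

\section{Introduction}

The RedEx architecture of Daniely, Schain and Yehudai \cite{DSY} learns
representations by convex optimization. Each layer solves a semidefinite program
for a linear \emph{extractor} $V$, and hands $(V\bx)^{\otimes2}$ to the next
layer. There are no skip connections, so the first program has to find every
relevant direction of the input. In the learning problem of \cite{DSY} this is
possible because one of the labels is a quadratic that involves all the relevant
coordinates.

Many targets offer no such label. In a staircase, a few directions correlate with
the label, further directions become visible once these are known, and so on. The
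algorithms for such targets proceed accordingly: they estimate a subspace,
condition on it, and repeat \cite{ChenMeka,DLB}, or they pass through a sequence of
saddles of a non-convex objective \cite{ABM}. A convex program has neither stages
nor saddles. With the square or logistic loss, the first RedEx layer indeed sees
only the first step (Example~\ref{ex:stair}), and no depth repairs the damage.
RedEx, however, accepts any convex loss. This leads us to ask:

\begin{quote}
\emph{Which features can a single convex layer extract when we are free to choose
the loss? Can it climb a whole staircase at once?}
\end{quote}

We answer the first question exactly, and the second in the affirmative. Our
contributions are as follows.
\begin{enumerate}
\item We define the reach of a distribution. It contains the population minimizer
of every strictly convex loss, and is spanned by the outputs of the minimizer of
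a randomly perturbed square loss. No additional labels are used. On Boolean
inputs, one output already determines every function in the reach
(Theorem~\ref{thm:reach}).
\item For Gaussian inputs we show that the possible reaches are exactly the Jordan
algebras that contain the constant function, and we identify the range of the
extractor (Theorem~\ref{thm:gauss}). It contains the whole index space for all
polynomial links, convex links, and links of generative leap one
(Corollary~\ref{cor:links}).
\item We show that one layer finds this subspace from $O(d)$ samples, and that
further RedEx layers then learn the best predictor on it
(Theorems~\ref{thm:first} and~\ref{thm:deep}).
\end{enumerate}
We also exhibit a link that sequential methods learn and that defeats every convex
layer at the population level, and we prove that the number of outputs must grow
with the index dimension (Section~\ref{sec:discussion}).

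\subsection{Related Works}

\paragraph{Convex losses and inverse regression.}
Li and Duan \cite{LiDuan} showed that, in a single-index model with elliptical
inputs, linear regression with any convex loss returns a multiple of the index.
Our upper bounds use their argument by Jensen's inequality. Principal support
vector machines \cite{PSVM} use the same principle to find directions inside the
index space of a multi-index model. These results are containments.
Theorem~\ref{thm:reach} finds the smallest containing space and shows that it is
attained. Sliced inverse regression \cite{SIR}, its second-moment version
\cite{SAVE}, and the optimal spectral estimators of \cite{Defilippis,KZM} rest on
the first two moments of $\bx$ given $y$. They correspond to the first step of the
iteration that defines the reach.

\paragraph{Staircases and leaps.}
Staircases and their leaps were developed for gradient descent in \cite{ABM}, for
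message passing in \cite{Troiani}, and for general losses in \cite{JMS}. The last
work shows that adaptive gradient queries with suitable losses are as strong as
statistical queries on juntas. Chen and Meka \cite{ChenMeka} learn polynomial
links by iterated filtered PCA, and we borrow their idea of filtering on large
labels. Damian, Lee and Bruna \cite{DLB} show that $O(d^{1\vee k^\star/2})$ samples
suffice for Gaussian links of generative leap $k^\star$, with a low-degree lower
bound of the same exponent; see also \cite{LVM}. Their estimator is sequential,
and our iteration is modeled on theirs. We do not enlarge the class they learn.
What is new is that, on the reach, all the stages collapse into one convex
minimization, with the same linear dependence on $d$.

\paragraph{Layer-wise learning.}
In \cite{DSY}, and in more recent work on hierarchical models
\cite{Daniely26,LoFi,RWL}, successive levels of a hierarchy are learned by
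successive layers. Here one layer discovers all the directions, and depth is used
only to express the link.

\paragraph{Jordan algebras.}
Subspaces of symmetric matrices that are closed under squaring are classical in
the theory of sufficiency for Gaussian covariance models \cite{Seely,Jensen}.
Lemma~\ref{lem:jordan} is a version of that connection for inhomogeneous
quadratics.

\section{Notations and Settings}\label{sec:notation}

Let $\Dcal$ be a distribution of $(\bx,y)\in\reals^d\times\reals$ with $y$ bounded
and $\E e^{c\|\bx\|^2}<\infty$ for some $c>0$. As in \cite{DSY}, we add a constant
coordinate with index $0$, and write $\tx=(\sqrt2,\bx)$. For symmetric $A$ let
$q_A(\bx)=\tx^\top A\tx$. These functions form the space $Q\subset L^2(\Dcal)$ of
quadratics. We write $\Pi$ for the orthogonal projection onto $Q$, and $W^\perp$
for the orthogonal complement of $W$ inside $Q$. Conditioning on a space of
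functions means conditioning on all its members. For a function, $\|\cdot\|_p$ is
the $L^p$ norm. For a subspace $T\subseteq\reals^d$, we write $\bx_T$ for the
projection of $\bx$ on $T$, and $\tilde T=\reals e_0\oplus T$. Let
$E_{00}=e_0e_0^\top$.

A loss $\ell:\reals^k\times\reals\to\reals$ is \emph{admissible} if it is
measurable and bounded below, strictly convex and differentiable in its first
argument $u$, and at most $C(1+\|u\|)^C$. We write $\ell_\Dcal$ and $\ell_S$ for
the population and empirical risks. A \emph{RedEx layer} with $k$ outputs solves
\begin{equation}\label{eq:layer}
\min_{\vec A,R}\ \ell_S(q_{A_1},\dots,q_{A_k})+\mu\tr R
+\lambda\big(\|R\|_\fr^2+\|\vec A\|_\fr^2\big)
\qquad\text{s.t.}\qquad -R\preceq A_i\preceq R .
\end{equation}
Its extractor is a matrix $V$ with orthogonal rows and $V^\top V=R$. The
constraints give $A_i=V^\top P_iV$ with $\|P_i\|_\spec\le1$. The next layer solves
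\eqref{eq:layer} with $(V\tx)^{\otimes 2}$ in place of $\tx$. The least feasible
$\tr R$ for a given $\vec A$ is the RedEx norm $\|\vec A\|_\Rx$. Both the penalty
$\mu\tr R$ and the constraint $\tr R\le M$ are used in \cite{DSY}. A solution for
$M>0$ is a solution for some $\mu\ge0$, by Lagrange duality. A \emph{population
layer} is a solution of \eqref{eq:layer} with $\ell_\Dcal$ in place of $\ell_S$
and $\lambda=0$, having the least $\tr R$ among all solutions.

In a \emph{multi-index model}, $y$ depends on $\bx$ only through the orthonormal
coordinates $\bz\in\reals^r$ of $\bx_U$, for an unknown \emph{index space} $U$.
The law of $(\bz,y)$ is the \emph{link}, and it is fixed as $d$ grows. The model is
\emph{Gaussian} if $\bx\sim N(0,I_d)$. It is \emph{Boolean} if $\bx$ is uniform on
$\{\pm1\}^d$ and $\bz$ consists of $r$ of its coordinates. Let $T$ be a subspace (a
coordinate subspace in the Boolean case), and let $P$ project onto $\tilde T$. In
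both cases,
\begin{equation}\label{eq:average}
\E[q_A\mid\bx_T]=q_{A'},\qquad A'=PAP+\tfrac12\tr\big((I-P)A\big)E_{00}.
\end{equation}
The map $A\mapsto A'$ preserves the semidefinite order. It strictly decreases the
trace of $R\succeq0$ unless $R=PRP$.

\section{The Reach of a Convex Layer}\label{sec:reach}

Suppose that a space $W$ of quadratic features is known. We can then transform the
label using these features, and regress the result on $Q$.

\begin{definition}[Reach]
For a subspace $W\subseteq Q$ let
\[
\Ncal(W)=\{\Pi f:\ f\in L^2(\Dcal)\text{ is a function of $W$ and $y$}\}.
\]
We call $W$ \textbf{stable} if $\Ncal(W)=W$. Set $W_0=\{0\}$ and
$W_{t+1}=\Ncal(W_t)$. The \textbf{reach} of $\Dcal$ is $W_\star=\bigcup_tW_t$.
\end{definition}

The map $\Ncal$ is monotone, and $\Ncal(W)$ contains $W$ and the constants. Hence
$W_\star$ is the smallest stable space. It is unchanged by an injective measurable
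transformation of $y$, so unbounded labels can be squashed first. Note that
\begin{equation}\label{eq:perp}
\Ncal(W)^\perp=\{q\in Q:\ \E[q\mid W,y]=0\}.
\end{equation}
In a multi-index model the quadratics in $\bz$ form a stable space. So $W_\star$
depends only on the link, and $\dim W_\star\le\binom{r+2}2$.

We will attain the reach with the \emph{perturbed square loss}
\begin{equation}\label{eq:loss}
\ell_\theta(u,y)=\tfrac12\|u-ye_1\|^2+\sum_{j=1}^K\alpha_j
\cos\big(\inner{\omega_j,u}+\nu_jy+\varphi_j\big),\qquad u\in\reals^k .
\end{equation}
The parameter $\theta=(\alpha_j,\omega_j,\nu_j,\varphi_j)_{j\le K}$ ranges over the
open convex set $\Theta_K$ defined by $\|\alpha\|_1<\frac12$ and $\|\omega_j\|<1$.
The Hessian in $u$ is at least $\frac12I$, so $\ell_\theta$ is admissible and its
risk has a unique minimizer $h_\theta\in Q^k$. Only the first output is asked to
predict $y$.

\begin{theorem}\label{thm:reach}
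Let $k\ge1$ and $K\ge k\dim W_\star$.
\begin{enumerate}
\item For every admissible loss, a minimizer of $\ell_\Dcal$ over $Q^k$ lies in
$W_\star^k$.
\item If $k\ge\dim W_\star$, then for almost every $\theta\in\Theta_K$ the
coordinates of $h_\theta$ span $W_\star$.
\item If $k=1$ and $\bx$ has finite support, then for almost every
$\theta\in\Theta_K$ every member of $W_\star$ is a function of the scalar
$h_\theta(\bx)$.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:reach}. The loss need not be designed for the
target. In a multi-index model we may take $k=\binom{r+2}2$ and $K=k^2$, and draw
$\theta$ from any density, with $\alpha$ as small as we like. The familiar losses
behave very differently.

\begin{example}\label{ex:stair}
Take a Gaussian or Boolean model with $r=2n$, $y\in\{\pm1\}$ and
\[
\E[y\mid\bz]=\frac1n\sum_{j=1}^n\chi_j,\qquad \chi_j=\sgn(z_1z_2\cdots z_{2j}).
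\]
Then $W_1=\spn(1,z_1z_2)$. For $1\le j<n$, the function $\Pi(y\chi_j)$ is a
combination of $1$, $z_{2j-1}z_{2j}$ and $z_{2j+1}z_{2j+2}$ whose last coefficient
is nonzero. By induction $W_\star$ contains all $n$ products $z_{2j-1}z_{2j}$, so
the outputs of one convex program determine $\E[y\mid\bz]$.

Now take an admissible loss of the form $\psi(u)-yu+c(y)$, which up to scaling
covers the square and logistic losses. Since $\Pi y\in W_1$, replacing $h$ by
$\E[h\mid z_1,z_2]$ preserves $\E[yh]$, and it does not increase $\E\psi(h)$. By
\eqref{eq:average}, the population extractor keeps nothing beyond $z_1,z_2$ and the
constant.

Fixed representations fail as well. The $\binom d{2n}$ possible functions $\chi_n$
on coordinate subspaces are orthonormal, and orthogonal to the lower steps. By
Bessel's inequality, a fixed linear space that achieves excess square risk
$1/(2n^2)$ on all these models has dimension at least $\frac12\binom d{2n}$.
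\end{example}

\subsection{On the proof of Theorem~\ref{thm:reach}}
We do not follow the staircase step by step. Instead, we choose a loss for which
the span $F$ of the outputs has the largest possible dimension. If $F\neq W_\star$,
some combination of the outputs vanishes. By maximality, no perturbation of the
loss can move this idle combination out of $F$ to first order. The response to a
perturbation is given by the inverse Hessian of the risk, which is positive
definite. A dimension count then forces $F$ to be stable, so $F=W_\star$ after
all. Analyticity passes from one good loss to almost all of them.

\section{Gaussian Inputs and Jordan Algebras}\label{sec:gauss}

Let $\bx\sim N(0,I_d)$, so that $A\mapsto q_A$ is a bijection. Let
$\Jcal_\star=\{A:q_A\in W_\star\}$. Let $U_\star$ be the smallest subspace such that
every member of $W_\star$ is a function of $\bx_{U_\star}$. By a \emph{Jordan
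algebra} we mean a linear space of symmetric matrices that is closed under
squaring.

\begin{theorem}\label{thm:gauss}
Let $\bx\sim N(0,I_d)$.
\begin{enumerate}
\item $\Jcal_\star$ is a Jordan algebra. It contains $E_{00}$ and the projection onto
$\tilde U_\star$. Every Jordan algebra containing $E_{00}$ equals $\Jcal_\star$ for
some label.
\item For every admissible loss, every $k$ and every $\mu\ge0$, a population layer
has $A_i\in\Jcal_\star$ and $\range R\subseteq\tilde U_\star$.
\item For $\theta$ as in Theorem~\ref{thm:reach}(2) and $\mu=0$, the population
layer has $\range R=\tilde U_\star$.
\end{enumerate}
\end{theorem}

To compare with sequential methods, call $T\subseteq U$ \emph{$j$-terminal} if all
Hermite polynomials of degrees $1,\dots,j$ in $\bx_{T^\perp}$ have mean zero given
$(\bx_T,y)$. A link has \emph{generative leap at most $j$} if no proper subspace of
$U$ is $j$-terminal. This is an equivalent form of the definition in \cite{DLB}.

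\begin{corollary}\label{cor:links}
In a Gaussian multi-index model, $U_\star$ is contained in every $2$-terminal
subspace. Moreover, $U_\star=U$ in each of the following cases.
\begin{enumerate}
\item The link has generative leap one.
\item The label is an injective measurable function of $f(\bz)+\xi$. Here $\xi$ is
bounded noise, and $f:\reals^r\to\reals$ is a polynomial or a convex function that
is not translation invariant along any direction.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:gauss}. The last condition on $f$
only says that $U$ has no redundant direction. Example~\ref{ex:stair} gives further
links with $U_\star=U$.

\section{Learning from Linearly Many Samples}\label{sec:samples}

In this section we fix a link and $\delta\in(0,1)$. Constants may depend on these
and on $\theta$, but never on $d$ or $U$. We first show that one empirical layer
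keeps $\tilde U_\star$ and almost nothing else.

\begin{theorem}\label{thm:first}
Take $k=\binom{r+2}2$ in the Gaussian case and $k=1$ in the Boolean case, and let
$K=k\binom{r+2}2$. For almost every $\theta\in\Theta_K$ there are $c,C,\mu_0>0$
such that for every $\mu\in(0,\mu_0]$ there is $C_\mu$ with the following property.
Solve \eqref{eq:layer} with the loss $\ell_\theta$, with $m\ge C_\mu d$ i.i.d.\
examples, and with $0\le\lambda\le m^{-1/2}$. With probability at least $1-\delta$,
the output $h=(q_{A_i})_i$ satisfies $\|h-h_\theta\|_2\le C\sqrt\mu$, we have
$\tr R\le C$, and:
\begin{enumerate}
\item In the Gaussian case, with $P$ the projection onto $\tilde U_\star$,
\[
\|V(I-P)\|_\fr^2\le C\sqrt\mu\qquad\text{and}\qquad
\|Vv\|\ge c\|v\|\ \text{ for all }v\in\tilde U_\star .
\]
\item In the Boolean case, row $j\ge1$ of $A_1$ has an off-diagonal entry larger
than $\mu^{1/4}$ in absolute value if and only if some member of $W_\star$ depends
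on $x_j$.
\end{enumerate}
\end{theorem}

Above the first layer, the ordinary square loss is enough. We rescale the labels to
$[1,2]$, since positive labels keep the middle layers from discarding features.

\begin{theorem}\label{thm:deep}
Consider a Gaussian model with $y\in[1,2]$, and let $\theta$ be as in
Theorem~\ref{thm:first}. For every $\epsilon>0$ there are constants $L$, $\mu$,
$\lambda_2,\dots,\lambda_L$ and $C$ with the following property. Train the first
layer as in Theorem~\ref{thm:first}. Train each layer $t=2,\dots,L$ with one output,
the square loss, no trace penalty, and $\lambda=\lambda_t$. Use $m\ge Cd$ fresh
examples for each layer. With probability at least $1-\delta$, the final predictor
$h$ satisfies
\[
\E(h(\bx)-y)^2\le\E\big(\E[y\mid\bx_{U_\star}]-y\big)^2+\epsilon .
\]
\end{theorem}

The proofs are in Appendix~\ref{app:samples}. For the links of
Corollary~\ref{cor:links} and Example~\ref{ex:stair}, the right-hand side is the
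Bayes risk plus $\epsilon$.

\section{Extensions and Discussion}\label{sec:discussion}

We describe two limits of a convex layer, both for Gaussian inputs and binary
labels.

\subsection{Convexity Cannot Break a Symmetry}
Having found the feature $z_1^2$, a sequential method picks a square root $\pm z_1$
and conditions on it. A unique minimizer cannot make such a choice. Let
$y\in\{\pm1\}$ with
\[
\E[y\mid\bz]=\tfrac12\sgn(z_1^2-1)+\tfrac12\sgn(z_1z_2z_3).
\]
This link has generative leap two, because $\E[y(z_1^2-1)]\ne0$ and
$\E[y\sgn(z_1)z_2z_3]\ne0$. So its index space can be estimated from $O(d)$ samples
\cite{DLB}. On the other hand, the conditional mean given $\bx$ of a function of
$(z_1^2,y)$ has the form $a(z_1^2)+b(z_1^2)\sgn(z_1z_2z_3)$. The second term is odd
in each of three variables, so it is orthogonal to $Q$. Hence
$W_\star=\spn(1,z_1^2)$. By Theorem~\ref{thm:gauss}, every population layer discards
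$z_2$ and $z_3$, whatever the admissible loss and the number of outputs.

\subsection{Extra Outputs Are Necessary}
The multi-output program of \cite{DSY} was introduced for vector labels. It turns
out to be needed for a one-bit label too, in contrast with
Theorem~\ref{thm:reach}(3).

\begin{theorem}\label{thm:outputs}
For every $k$ there is a Gaussian link with $y\in\{\pm1\}$, $r=2^{O(k^2)}$ and
$U_\star=U$, and a unit vector in $U$, such that every population layer with $k$
outputs, for every admissible loss and every $\mu\ge0$, has this vector in the
kernel of its extractor.
\end{theorem}

The proof, in Appendix~\ref{app:outputs}, uses a Jordan algebra spanned by
anticommuting matrices. The possible minimizers form a set of small dimension, and
we hide the last step of a staircase behind a spherical harmonic that vanishes on
all their directions.

\subsection{Conclusions and Future Work}
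The reach describes exactly what one convex layer can extract, and it contains
staircases of any length. Several questions remain. Our constants come from an
analyticity argument and are not explicit; they may deteriorate very quickly with
the length of the staircase. The number of outputs needed to extract $U_\star$ lies
between $\Omega(\sqrt{\log r})$ and $O(r^2)$, and we do not know its true order.
Finally, our negative results concern the population program. They leave open
whether a loss that depends on $d$ could use sampling noise to break symmetries.

\appendix

\section{Proof of Theorem~\ref{thm:reach}}\label{app:reach}

\paragraph{Item 1.}
If $W$ is stable, \eqref{eq:perp} shows that $\E[q\mid W,y]$ is the orthogonal
projection of $q\in Q$ onto $W$. So for a minimizer $h$, the function
$h'=\E[h\mid W_\star,y]$ lies in $W_\star^k$. Conditional Jensen gives
$\ell_\Dcal(h')\le\ell_\Dcal(h)$, and strict convexity gives $h'=h$.

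\medskip
For the other items we need two lemmas. Write
$s_{\omega,\nu,\varphi}(h)=\omega\,\Pi\sin(\inner{\omega,h}+\nu y+\varphi)\in Q^k$.
The minimizer $h=h_\theta$ is characterized by
\begin{equation}\label{eq:stationary}
h-e_1\Pi y=\sum_{j}\alpha_j\,s_{\omega_j,\nu_j,\varphi_j}(h).
\end{equation}
The risk $\E\ell_\theta(h(\bx),y)$ is real analytic in $(h,\theta)$. Indeed, on a
small complex neighborhood of any point, the integrand is dominated by a multiple
of $e^{c\|\bx\|^2}$. Its Hessian $H:Q^k\to Q^k$ at $h_\theta$ is self-adjoint and
positive definite. By the implicit function theorem, $\theta\mapsto h_\theta$ is
real analytic on each $\Theta_K$.

\begin{lemma}\label{lem:few}
If $K\ge k\dim W_\star$, then for every $K'$ and $\theta'\in\Theta_{K'}$ there is
$\theta\in\Theta_K$ with $h_\theta=h_{\theta'}$.
\end{lemma}
\begin{proof}
Let $h=h_{\theta'}$. By item 1 and stability, the vectors
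$s_j=s_{\omega_j,\nu_j,\varphi_j}(h)$ lie in $W_\star^k$. If more than $K$ of the
$\alpha_j$ are nonzero, the corresponding $s_j$ are linearly dependent. Move
$\alpha$ along a dependence, in a direction that does not increase $\|\alpha\|_1$,
until a coordinate vanishes. This preserves \eqref{eq:stationary}. Repeat until at
most $K$ terms remain, and pad with zero terms.
\end{proof}

A \emph{perturbation} of $\theta$ adds one term
$t\cos(\inner{\omega,u}+\nu y+\varphi)$ to the loss, with $\|\omega\|<1$ and $|t|$
small. Let $h^t$ be the new minimizer, and let $\dot h$ be its derivative at $t=0$.

\begin{lemma}\label{lem:response}
Let $h=h_\theta$, and suppose that $p\in Q^k$ is orthogonal to $\dot h$ for every
perturbation. Then
\[
\E\big[\inner{\omega,H^{-1}p}\,e^{i(\inner{\omega,h}+\nu y)}\big]=0
\qquad\text{for all }\omega\in\reals^k,\ \nu\in\reals .
\]
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:stationary} gives
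$\dot h=H^{-1}s_{\omega,\nu,\varphi}(h)$. Since $H$ is self-adjoint,
$\E[\inner{\omega,H^{-1}p}\sin(\inner{\omega,h}+\nu y+\varphi)]=0$. Taking
$\varphi=0$ and $\varphi=\pi/2$ proves the claim for $\|\omega\|<1$. The expectation
is real analytic in $\omega\in\reals^k$, by the same domination as above, so it
vanishes everywhere.
\end{proof}

\paragraph{Item 2.}
Choose $\theta\in\bigcup_{K'}\Theta_{K'}$ so that the span $F\subseteq W_\star$ of
the coordinates of $h=h_\theta$ has maximal dimension. Suppose $F\ne W_\star$. Then
$\dim F<k$, so $\inner{a,h}=0$ for some nonzero $a\in\reals^k$.

We claim that $\inner{a,\dot h}\in F$ for every perturbation. The span of the
coordinates of $h^t$ contains vectors converging to a basis of $F$. It also
contains $\inner{a,h^t}/t$, which converges to $\inner{a,\dot h}$. If this limit
were outside $F$, the span would have dimension larger than $\dim F$ for small
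$t\ne0$, contrary to maximality.

So for each $q\in F^\perp$, Lemma~\ref{lem:response} applies to $p=aq$. Define
$Gq=\inner{a,H^{-1}(aq)}\in Q$. Subtract the identity of the lemma at $\omega$ from
the identity at $\omega+a$. Since $\inner{a,h}=0$, we obtain
\[
\E\big[(Gq)\,e^{i(\inner{\omega,h}+\nu y)}\big]=0\qquad\text{for all }\omega,\nu .
\]
By uniqueness of Fourier transforms, $\E[Gq\mid h,y]=0$. By \eqref{eq:perp}, $G$
therefore maps $F^\perp$ into $\Ncal(F)^\perp$. It is injective, because
$\E[q\,Gq]=\E\inner{aq,H^{-1}(aq)}>0$ for $q\neq0$. Hence $\dim\Ncal(F)\le\dim F$, so
$F$ is stable. This contradicts $F\subsetneq W_\star$.

Thus $F=W_\star$, and by Lemma~\ref{lem:few} we may take $\theta\in\Theta_K$. Choose
$\dim W_\star$ coordinates of $h_\theta$ that form a basis. Their Gram determinant
is a nonzero real analytic function on the connected open set $\Theta_K$, so its
zero set has measure zero.

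\paragraph{Item 3.}
Choose $\theta\in\bigcup_{K'}\Theta_{K'}$ so that $h=h_\theta$ takes as many distinct
values as possible on the support of $\bx$. Let $F$ consist of the members of
$W_\star$ that are functions of $h$. Note that $h\in F$. For any perturbation and
small $t$, the function $h^t\in W_\star$ separates all pairs of points that $h$
separates. By maximality it separates no others. So $h^t\in F$, and $\dot h\in F$.

For $q\in F^\perp$, Lemma~\ref{lem:response} gives
$\E[(H^{-1}q)e^{i(\omega h+\nu y)}]=0$ for $\omega\ne0$, and by continuity for
$\omega=0$. So $H^{-1}$ maps $F^\perp$ injectively into $\Ncal(F)^\perp$. As before,
$F$ is stable and $F=W_\star$. By Lemma~\ref{lem:few} we may take
$\theta\in\Theta_K$. For each of the finitely many pairs $\bx,\bx'$ that $W_\star$
separates, $h_\theta(\bx)-h_\theta(\bx')$ is then a nonzero analytic function on
$\Theta_K$. Almost every $\theta$ avoids all their zero sets. \qed

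\section{Proofs from Section~\ref{sec:gauss}}\label{app:gauss}

\begin{lemma}\label{lem:jordan}
Let $\bx\sim N(0,I_d)$, let $W\subseteq Q$ be a subspace containing the constants,
and let $\Jcal=\{A:q_A\in W\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\E[q\mid W]=0$ for every $q\in W^\perp$.
\item[(b)] $\Jcal=\Big\{\Big(\begin{smallmatrix}a&b^\top\\ b&B\end{smallmatrix}\Big):
a\in\reals,\ b\in\Lambda,\ B\in\Bcal\Big\}$ for linear spaces $\Lambda,\Bcal$ such
that $B^2\in\Bcal$, $Bb\in\Lambda$ and $bb^\top\in\Bcal$ whenever $b\in\Lambda$ and
$B\in\Bcal$.
\item[(c)] $\Jcal$ is a Jordan algebra.
\end{enumerate}
\end{lemma}
\begin{proof}
Squaring a block matrix shows that (b) implies (c). If (c) holds, then $\Jcal$
contains $E_{00}A+AE_{00}$ for every $A\in\Jcal$. So $\Jcal$ splits into its blocks,
and squaring gives the three rules in (b).

Write $q_{b,B}=2b^\top\bx+\bx^\top B\bx-\tr B$ and $\Wcal=\{(b,B):q_{b,B}\in W\}$. If
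$\|tB\|_\spec<\frac12$, then $e^{tq_{b,B}/2}\in L^2$. Tilting the Gaussian measure by
this function gives $N(m_t,\Sigma_t)$, where $\Sigma_t=(I-tB)^{-1}$ and
$m_t=t\Sigma_tb$. The Hermite expansion therefore gives
\begin{equation}\label{eq:tilt}
\frac{\Pi e^{tq_{b,B}/2}}{\E e^{tq_{b,B}/2}}=1+\tfrac12q_{\gamma(t)},\qquad
\gamma(t)=\big(m_t,\ \Sigma_t-I+m_tm_t^\top\big).
\end{equation}

Assume (b). Then $\Wcal=\Lambda\times\Bcal$, and $\Bcal$ is closed under symmetrized
products, hence under positive powers. So $\gamma(t)\in\Wcal$ when $(b,B)\in\Wcal$.
By \eqref{eq:tilt}, every $q\in W^\perp$ satisfies $\E[qe^{w}]=0$ for all $w$ near
$0$ in $W$. Uniqueness of Laplace transforms gives (a).

Assume (a), and let $(b,B)\in\Wcal$. By \eqref{eq:tilt}, $\gamma(t)\in\Wcal$ for
small $t$. Since $\gamma$ is rational, all its Laurent coefficients, at every real
point and at infinity, lie in $\Wcal$. The coefficient of $t^2$ at $0$ gives
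\begin{equation}\label{eq:square}
(Bb,\ B^2+bb^\top)\in\Wcal .
\end{equation}
Decompose $b=\sum_\beta b_\beta$ along the eigenspaces of $B$, so that
$m_t=\sum_\beta\frac t{1-t\beta}b_\beta$. The second-order pole at $t=1/\beta$, or at
infinity if $\beta=0$, gives $(0,b_\beta b_\beta^\top)\in\Wcal$. Polarizing
\eqref{eq:square} between this element and $(b,B)$ gives
$(\|b_\beta\|^2b_\beta,\ 2\beta b_\beta b_\beta^\top)\in\Wcal$. Hence
$(b_\beta,0)\in\Wcal$ for every $\beta$, and so $(b,0)\in\Wcal$. Thus $\Wcal$ is a
product $\Lambda\times\Bcal$, and \eqref{eq:square} gives the three rules.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\paragraph{Item 1.}
A stable space satisfies (a), by \eqref{eq:perp} and the tower rule. So
$\Jcal_\star$ is a Jordan algebra of the form (b), and $U_\star$ is the sum of the
ranges of the members of $\Bcal$. This sum is the range of
$B_0=\sum_iB_i^2\in\Bcal$, where $(B_i)$ is a basis of $\Bcal$. The projection
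$P_\star$ onto $U_\star$ is a polynomial in $B_0$ without constant term, so
$P_\star\in\Bcal$. Adding $E_{00}$ gives the projection onto $\tilde U_\star$.

Conversely, let $W$ correspond to a Jordan algebra containing $E_{00}$. Let $y$ be a
bounded Borel injective encoding of the values of a basis of $W$. Then
$W\subseteq W_1$, and $W$ is stable by (a). So $W_\star=W$.

\paragraph{Item 2.}
Define $\mathcal E(A)\in\Jcal_\star$ by $q_{\mathcal E(A)}=\E[q_A\mid W_\star,y]$.
Since $A\succeq0$ if and only if $q_A\ge0$ almost surely, $\mathcal E$ preserves the
semidefinite order. On functions, $\mathcal E$ is the orthogonal projection onto
$W_\star$. By (b), it therefore preserves $\E q_A$ and replaces the lower right block
$B$ by its Frobenius projection $B'$ onto $\Bcal$. We have
\[
\tr A=\tfrac12(\E q_A+\tr B),\qquad \tr B'=\inner{B',P_\star}=\inner{B,P_\star}.
\]
So $\tr\mathcal E(R)\le\tr R$ for $R\succeq0$. Applying $\mathcal E$ to a population
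layer thus preserves feasibility, and increases neither the trace nor, by Jensen,
the risk. Strict convexity of the risk gives $A_i=\mathcal E(A_i)\in\Jcal_\star$.

It remains to note that $\range R=\sum_i\range A_i$. The inclusion $\supseteq$
follows from $A_i=V^\top P_iV$. If it were strict, compressing $R$ to the right-hand
side would preserve feasibility and lower the trace.

\paragraph{Item 3.}
The $A_i$ span $\Jcal_\star$, which contains the projection onto $\tilde U_\star$. So
their ranges sum to $\tilde U_\star$. \qed

\subsection{Proof of Corollary~\ref{cor:links}}
Let $T$ be $2$-terminal, and let $W$ be the space of quadratics in $\bx_T$. Then
$W^\perp$ is spanned by products of a polynomial in $\bx_T$ with a Hermite
polynomial of degree $1$ or $2$ in $\bx_{T^\perp}$. These have mean zero given
$(\bx_T,y)$. So $W$ is stable, and $U_\star\subseteq T$.

For case 1, take $\Lambda\subseteq U_\star\subseteq U$ from
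Lemma~\ref{lem:jordan}(b). If $v\perp\Lambda$, then $v^\top\bx\in W_\star^\perp$, so
$\E[v^\top\bx\mid W_\star,y]=0$. Since $\bx_\Lambda$ is a function of $W_\star$, the
subspace $\Lambda$ is $1$-terminal. Hence $\Lambda=U$.

For case 2, suppose that $T=U\cap U_\star^\perp$ contains a vector $v\ne0$. The
quadratic $q=\|\bx_T\|^2-\dim T$ lies in $W_\star^\perp$, so $\E[q\mid W_\star,y]=0$.
Identify $U$ with $\reals^r$. For some $\bz_0$, the function
$t\mapsto f(\bz_0+tv)$ is nonconstant. Being polynomial or convex, it is unbounded.
By continuity of $f$, the event
\[
\Omega_b=\big\{\|\bx_{U_\star}\|<\|\bz_0\|+1,\ \ |f(\bz)+\xi|>b\big\}
\]
has positive probability for every $b$. It is determined by $(W_\star,y)$, since
$\|\bx_{U_\star}\|^2\in W_\star$ by Theorem~\ref{thm:gauss}(1). As $f$ is bounded on
bounded sets, $q\ge1$ on $\Omega_b$ for large $b$. This contradicts
$\E[q\,1_{\Omega_b}]=0$. \qed

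\section{Proofs from Section~\ref{sec:samples}}\label{app:samples}

The losses grow quadratically, so we use a one-sided form of uniform convergence.
The Rademacher complexity of a class $\mathcal H$ is
$\E\sup_{h\in\mathcal H}\frac1m\sum_j\sigma_jh(\bx_j)$, with independent random signs
$\sigma_j$.

\begin{lemma}\label{lem:uniform}
Let $\ell$ be $\ell_\theta$ or the square loss. For all $B,\eta,\delta>0$ there is
$\rho>0$, independent of $d$, with the following property. Suppose that
$\|h\|_4\le B$ for all $h\in\mathcal H$, that $\mathcal H$ has Rademacher complexity
at most $\rho$, and that $m\ge1/\rho$. Then with probability at least $1-\delta$,
$\ell_\Dcal(h)\le\ell_S(h)+\eta$ for all $h\in\mathcal H^k$.
\end{lemma}
\begin{proof}
Let $\ell^b=\min(\ell,b)$. Then $\ell^b_S\le\ell_S$, and
$\ell_\Dcal(h)-\ell^b_\Dcal(h)\le\E[\ell(h,y)^2]/b\le\eta/2$ for a large constant
$b$. The loss $\ell^b$ is bounded, and is $L_b$-Lipschitz in $u$ for a constant
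$L_b$. Symmetrization and vector contraction \cite{Maurer} give
$\E\sup_{\mathcal H^k}(\ell^b_\Dcal-\ell^b_S)\le2\sqrt2L_bk\rho$. McDiarmid's
inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}
Take $\theta$ as in item 2 or 3 of Theorem~\ref{thm:reach}, respectively. Represent
$h_\theta$ by matrices $A_i^\circ$ supported on $\tilde U$, and let
$M^\circ=\|\vec A^\circ\|_\Rx$. The norm is attained by a matrix $R^\circ$ supported
on $\tilde U$, so these objects do not depend on $d$. Constants in $O(\cdot)$ do not
depend on $\mu$ either.

Let $(\vec A,R)$ solve \eqref{eq:layer}. Comparison with zero gives
$\tr R\le M$ for some $M=O(1/\mu)$, so each $A_i$ has trace norm at most $M$. On this
ball, $\|q_A\|_4=O(M)$ by the triangle inequality over an eigendecomposition. The
Rademacher complexity of the ball is
\[
M\,\E\Big\|\frac1m\sum_j\sigma_j\tx_j\tx_j^\top\Big\|_\spec=O\big(M\sqrt{d/m}\big)
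\qquad\text{for }m\ge d .
\]
This follows from Bernstein's inequality for the centered subexponential variables
$\sigma_j\inner{v,\tx_j}^2$, and a union bound over a $\frac14$-net of the unit sphere
of size $9^{d+1}$.

Now compare $(\vec A,R)$ with $(\vec A^\circ,R^\circ)$. Apply
Lemma~\ref{lem:uniform} to the former, and Chebyshev's inequality to the latter. If
$C_\mu$ is large enough, then with probability at least $1-\delta$,
\[
\ell_\Dcal(h)+\mu\tr R\le\ell_\Dcal(h_\theta)+\mu M^\circ+\mu^2 .
\]
Strong convexity gives
$\ell_\Dcal(h)-\ell_\Dcal(h_\theta)\ge\frac14\|h-h_\theta\|_2^2$. Therefore
\begin{equation}\label{eq:close}
\|h-h_\theta\|_2=O(\sqrt\mu),\qquad \tr R\le M^\circ+\mu .
\end{equation}

\paragraph{Boolean case.}
The off-diagonal entries of $A_1$ are the nonconstant Fourier coefficients of $h$,
divided by $2$ or $2\sqrt2$. By \eqref{eq:close}, they are within $O(\sqrt\mu)$ of
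those of $A_1^\circ$. By Theorem~\ref{thm:reach}, $h_\theta$ depends on exactly the
coordinates on which $W_\star$ depends. The claim follows for small $\mu_0$.

\paragraph{Gaussian case.}
We adapt the first-layer argument of \cite{DSY}, which uses the fact that the
coordinate $\sqrt2$ is the cheapest way to express a constant. Let
$\tau=\tr((I-P)R)=\|V(I-P)\|_\fr^2$, and write
$A_i-A_i^\circ=\big(\begin{smallmatrix}a&b^\top\\ b&B\end{smallmatrix}\big)$. The
corresponding quadratic has variance $8\|b\|^2+2\|B\|_\fr^2$ and mean $2a+\tr B$. By
\eqref{eq:close}, each of $\|b\|$, $\|B\|_\fr$ and $|2a+\tr B|$ is $O(\sqrt\mu)$.

Since $A_i^\circ=PA_i^\circ P$, we have $\tr B=\tr((I-P)A_i)+O(\sqrt\mu)$. Also
$|\tr((I-P)A_i)|\le\tau$. So $|a|\le\tau/2+O(\sqrt\mu)$, and for every $i$,
\[
\pm A_i^\circ\preceq PRP+\tfrac\tau2E_{00}+O(\sqrt\mu)\,P .
\]
By the definition of the RedEx norm, $M^\circ\le\tr R-\tau/2+O(\sqrt\mu)$. With
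\eqref{eq:close} this gives $\tau=O(\sqrt\mu)$, which is the first claim. It also
gives $\|A_i-A_i^\circ\|_\fr=O(\sqrt\mu)$.

Finally, $P$ is a linear combination of the $A_i^\circ$. So for small $\mu_0$ there
is a constant $c'>0$ such that $\max_i\|A_iv\|\ge c'\|v\|$ for all
$v\in\tilde U_\star$. Since $\|A_iv\|=\|V^\top P_iVv\|\le\sqrt{\tr R}\,\|Vv\|$, the
second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}
Let $\mathrm{OPT}$ be the risk of $\E[y\mid\bx_{U_\star}]$. Let $\mathcal M_t$ be the
finite set of monomials of degree at most $2^t$ in orthonormal coordinates of
$\bx_{U_\star}$. Polynomials are dense in Gaussian $L^2$, so we can fix $L\ge2$ and a
linear combination of $\mathcal M_L$ with risk at most $\mathrm{OPT}+\epsilon/4$. We
allow each layer a failure probability of $\delta/L$, and condition on the layers
below it.

Let $p_t=2^{L-t+1}$. Call a feature map $\phi$ \emph{$(t,\gamma)$-good} if both of the
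following hold.
\begin{itemize}
\item Each moment of $\|\phi(\bx)\|$ is bounded by a constant.
\item For each $f\in\mathcal M_t$ there is a vector $a$, with norm bounded by a
constant, such that $\|\inner{a,\phi}-f\|_{p_t}\le\gamma$.
\end{itemize}
These constants may depend on the parameters of the layers already trained, but not
on $d$ or on the samples. Let $B$ bound $\|f\|_{p_t}$ for all $t\le L$ and
$f\in\mathcal M_t$. By H\"older's inequality, if $\phi$ is $(t,\gamma)$-good, then
$\phi^{\otimes2}$ is $(t+1,\gamma(2B+\gamma))$-good.

Choose $\gamma_L$ so small that changing each monomial by $\gamma_L$ in $L^2$ keeps
the risk of our combination below $\mathrm{OPT}+\epsilon/2$. Then choose
$\gamma_{L-1},\dots,\gamma_0>0$ with $2\gamma_t(2B+2\gamma_t)\le\gamma_{t+1}$. We show
that the representation $\phi_t$ produced by layer $t$ is $(t,\gamma_t)$-good for
$1\le t\le L-1$.

\paragraph{First layer.}
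We have $\|V\tx\|^2=q_R$ and $\tr R=O(1)$, which bounds the moments. By
Theorem~\ref{thm:first}, each unit $v\in\tilde U_\star$ equals $PV^\top a$ for some
$a$ with $\|a\|\le1/c$. Then
$\inner{a,V\tx}-\inner{v,\tx}=\inner{a,V(I-P)\tx}$ is a centered Gaussian with
standard deviation $O(\mu^{1/4})$. For small $\mu$, the map $V\tx$ is therefore
$(0,2\gamma_0)$-good, and $\phi_1$ is $(1,\gamma_1)$-good.

\paragraph{Middle layers.}
Let $\phi=\phi_t$ with $t\le L-2$, and let $\lambda=\lambda_{t+1}$. With one output,
the best $R$ for a given $A$ is $|A|$. Indeed, in an eigenbasis of $A$, feasibility
forces $R_{jj}\ge|A_{jj}|$. So the layer is a ridge regression. Writing $\E_S$ for
the empirical mean,
\[
2\lambda A+\E_S[(\phi^\top A\phi)\phi\phi^\top]=G_S:=\E_S[y\,\phi\phi^\top].
\]
Pairing with $A$ gives $\|2\lambda A\|_\fr\le\|G_S\|_\fr$, and hence
\[
\|2\lambda A-G_S\|_\fr\le\frac{\|G_S\|_\fr\,\E_S\|\phi\|^4}{2\lambda}.
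\]
Let $G=\E[y\,\phi\phi^\top]\succeq\E[\phi\phi^\top]$. Then
$\E\|G_S-G\|_\fr^2\le4\E\|\phi\|^4/m$. So for any $\eta>0$, if $\lambda$ is a large
constant and $m$ exceeds a large constant, then $\|2\lambda A-G\|_\fr\le\eta$ with
probability at least $1-\delta/L$. The map $A\mapsto|A|$ is $1$-Lipschitz in
Frobenius norm on symmetric matrices, as one sees by expanding in the two
eigenbases. Since $|G|=G$, we get $\|2\lambda R-G\|_\fr\le\eta$. In particular,
$\|V\|_\spec$ is bounded by a constant.

Let $a$ be the vector for some $f\in\mathcal M_t$. Let $a'$ be its projection on the
eigenspaces of $2\lambda R$ with eigenvalue at least $\eta$. Then $a'=V^\top b$ with
$\|b\|^2\le2\lambda\|a\|^2/\eta$, and
\[
\|\inner{a,\phi}-\inner{b,V\phi}\|_2^2\le(a-a')^\top G(a-a')\le2\eta\|a\|^2 .
\]
The same difference is at most $\|a\|\|\phi\|$ pointwise, so its $L^{2p_t}$ norm is
bounded independently of $\eta$ and $\lambda$. By interpolation, its $L^{p_t}$ norm is
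at most $\gamma_t$ when $\eta$ is a small constant. Thus $V\phi$ is
$(t,2\gamma_t)$-good, and $\phi_{t+1}$ is $(t+1,\gamma_{t+1})$-good.

\paragraph{Last layer.}
Let $\phi=\phi_{L-1}$. Since $\phi^{\otimes2}$ is $(L,\gamma_L)$-good, some symmetric
$A'$ with $\|A'\|_\fr\le C'$, a constant, has risk at most
$\mathrm{OPT}+\epsilon/2$. Take $\lambda_L=\epsilon/(8C'^2)$. Comparison with zero
shows that the solution has $\|A\|_\fr^2\le2/\lambda_L$. On this ball the functions
$\phi^\top A\phi$ have bounded $L^4$ norm and Rademacher complexity $O(1/\sqrt m)$.
Lemma~\ref{lem:uniform}, together with Chebyshev's inequality for $A'$, bounds the
risk of the solution by $\mathrm{OPT}+\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:outputs}}\label{app:outputs}

The construction is motivated by the fact that the optimal linear classifiers for two
Gaussian classes form a one-parameter family \cite{AB}. By
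Theorem~\ref{thm:gauss}(2), we may assume $d=r$.

\paragraph{An algebra of anticommuting matrices.}
Let $n=k(k+3)+2$. Take real symmetric $2^n\times2^n$ matrices
$\Gamma_1,\dots,\Gamma_n$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$, for
example tensor products of real Pauli matrices. Write
$\bx=(v,\xi)\in\reals^{2^n}\times\reals$, and put
\[
\rho=\|v\|^2,\qquad \zeta=(v^\top\Gamma_iv)_{i\le n},\qquad s=\zeta/\|\zeta\| .
\]
Both $W=\spn(1,\rho,\zeta_1,\dots,\zeta_n)$ and $W'=W+\spn(\xi,\xi^2)$ correspond to
Jordan algebras. For a unit vector $u$, the matrix $g=\sum_iu_i\Gamma_i$ is
orthogonal, and $\zeta(gv)=-(I-2uu^\top)\zeta(v)$. Taking products of an even number
of these matrices, we see that every rotation of $\zeta$ is induced by an orthogonal
map of $v$. In particular, $s$ is uniform on the sphere and independent of
$(\rho,\|\zeta\|)$.

\paragraph{The link.}
Let $D$ be a traceless diagonal $n\times n$ matrix with distinct diagonal entries,
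and let $\mathbf 1$ be the all-ones vector. For $C\in\reals^{k\times n}$ put
\[
\Phi(C)=(CC^\top,\ C\mathbf 1,\ CDC^\top)\in\reals^{k(k+2)} .
\]
Let $X$ be the set of $C$ such that $\Phi(C')=\Phi(C)$ implies $C'=C$. We use the
dimension theory of semialgebraic sets \cite[Section~2.8]{BCR}: semialgebraic maps
do not increase dimension, injective ones preserve it, and so does Zariski closure.

The set $X$ is semialgebraic and $\Phi$ is injective on it, so $\dim X\le k(k+2)$.
Hence the cone $Z=\{C^\top w:C\in X,\ w\in\reals^k\}$ has dimension at most $n-2$,
and it meets the unit sphere in a set of dimension at most $n-3$. The polynomials of
degree at most $j$, restricted to that set, form a space of dimension $O(j^{n-3})$.
The homogeneous harmonic polynomials of degree $j$ form a space of dimension
$\Theta(j^{n-2})$. So some nonzero homogeneous harmonic polynomial $p$ of positive
degree vanishes on $Z$. For a small $\kappa>0$, define $y\in\{\pm1\}$ by
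\[
\E[y\mid\bx]=\kappa\big(\inner{\mathbf 1,s}+s^\top Ds+p(s)\sgn\xi\big).
\]

\paragraph{The reach involves all directions.}
By Lemma~\ref{lem:jordan}, $\Pi$ maps functions of $(W',y)$ into $W'$. So we can
compute in the orthogonal basis
$1,\rho-\E\rho,\zeta_1,\dots,\zeta_n,\xi,\xi^2-1$. We find that $\Pi y$ is a nonzero
multiple of $\inner{\mathbf 1,\zeta}$. Squaring its matrix shows that
$\rho\in W_\star$.

Suppose $\inner{c,\zeta}\in W_\star$. Since
$\E[(s^\top Ds)\inner{c,s}s]=\frac{2}{n(n+2)}Dc$, the function
$\Pi(y\inner{c,\zeta})$ is a positive multiple of $\inner{Dc,\zeta}$ plus a member
of $\spn(1,\rho,\xi)$. By Lemma~\ref{lem:jordan}(b) we may drop the linear part, so
$\inner{Dc,\zeta}\in W_\star$. The vectors $D^j\mathbf 1$ span $\reals^n$, and hence
$W\subseteq W_\star$. Finally, the linear part of $\Pi(y\,p(s))$ is a nonzero
multiple of $\xi$. Thus $U_\star=U$.

\paragraph{A layer with $k$ outputs misses $\xi$.}
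Identify $h\in Q^k$ with its matrices, and let
$\mathcal F(h)=\ell_\Dcal(h)+\mu\|h\|_\Rx$. This function is strictly convex. If a
population layer exists, then $\mathcal F$ has a minimizer, and so has compact
sublevel sets. Let $h$ minimize $\mathcal F$ among the quadratics in $v$ alone. We
show that $h$ minimizes $\mathcal F$ over all of $Q^k$.

The label is independent of $v$ given $W$. So by Lemma~\ref{lem:jordan}, $W$ is stable
for the law of $(v,y)$. Theorem~\ref{thm:gauss}(2) gives $h=a+b\rho+C\zeta$, with
$a,b\in\reals^k$ and $C\in\reals^{k\times n}$.

For fixed $a,b$, the value $\mathcal F(a+b\rho+C\zeta)$ depends on $C$ only through
$\Phi(C)$. For the norm, $C'C'^\top=CC^\top$ and $k<n$ imply $C'=CO$ for a rotation
$O$, and $O$ is induced by an orthogonal map of $v$. For the risk, let $c=C^\top w$
and $\psi=e^{i(t\rho+\inner{c,\zeta})}$. Orthogonal invariance gives
\[
\E\psi=\beta_0,\qquad \E[s\psi]=\beta_1c,\qquad
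\E[ss^\top\psi]=\beta_2I+\beta_3cc^\top,
\]
where the $\beta_j$ depend only on $t$ and $\|c\|$. So $\E\psi$ and $\E[y\psi]$ are
determined by $t$, $w$ and $\Phi(C)$. Hence $\Phi(C)$ determines the law of
$(\rho,C\zeta,y)$.

Since $h$ is unique, we conclude that $C\in X$. Thus $p(C^\top w)=0$ for all $w$. By
the Funk--Hecke formula, $\E[p(s)e^{i\inner{c,\zeta}}\mid\rho,\|\zeta\|]$ is a
multiple of $p(c)$. Therefore $\E[p(s)\mid\rho,C\zeta]=0$. Since $h$ and $s$ are even
in $v$, it follows that for every bounded $f$, both $f(h)$ and $yf(h)$ are
orthogonal to $\xi$, to each $\xi v_i$, and to $\xi^2-1$. So these quadratics have
mean zero given $(h,y)$.

Let $h'\in Q^k$ and $g=\E[h'\mid v]$. The coordinates of $h'-g$ are combinations of
the quadratics just listed, and $\|g\|_\Rx\le\|h'\|_\Rx$ by \eqref{eq:average}.
Convexity of $\ell$ gives
\[
\mathcal F(h')\ \ge\ \ell_\Dcal(h)+\E\inner{\nabla\ell(h,y),\,g-h}+\mu\|g\|_\Rx
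\ \ge\ \mathcal F(h).
\]
The last step is the first-order optimality of $h$ among the quadratics in $v$. So
$h$ is the output of the population layer. It does not depend on $\xi$, and
$\range R=\sum_i\range A_i$. Hence the extractor annihilates the direction of
$\xi$. \qed

\end{document}
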